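# Convergence to the Global Optimum in the Design of a Clamped Beam Subject to an Eigenvalue Inequality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the minimum weight design of a clamped-clamped beam of constant width, subject to positive lower bounds on its height and on its lowest eigenvalue. The problem is shown to have exactly one stationary point, which is its global minimizer. The conceptual algorithm of Wardi and Polak is shown to converge to this point in every $L^p$, $p<\infty$, from every initial design that satisfies the height bound. When the thinnest uniform beam is infeasible, the errors in the weight and in the eigenvalue constraint are $O(1/i)$ after $i$ iterations.

## 1. Introduction

A designer who must keep the fundamental frequency of a structure above a given level wants the lightest structure that does so. Descent algorithms usually promise much less. When the design is a function, it may even be unclear whether a lightest structure exists.

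In [W1], Wardi and Polak propose a phase I–phase II algorithm for such problems and analyze it for a clamped-clamped beam whose height is the design variable. Their Theorem 4.1 states that every $L^\infty$ accumulation point of the iterates is stationary. It assumes a uniform bound on the size of eigenvalue clusters and a constraint qualification. Since there may be no accumulation points, their Theorem 4.2 adds that the optimality function tends to zero along bounded sequences of iterates which satisfy a uniform constraint qualification.

Finite dimensional eigenvalue optimization has since been developed extensively. In [A1] we find a bundle method whose accumulation points are critical, and in [M1] a method with a local rate of convergence. In [T1], frames with finitely many design variables are optimized globally by a hierarchy of semidefinite relaxations. For distributed designs, optimality conditions are sufficient when the stiffness is linear in the design [P1], and the theory in [J1] makes use of pseudo-concavity of the eigenvalue. These arguments do not cover a stiffness that is cubic in the height. Beams with nonlinear stiffness laws were studied in [N1, K1, O1, F1] by solving the necessary conditions numerically, and [V2] discusses difficulties with existence. We know of no earlier proof that these conditions determine the clamped-clamped vibrating beam uniquely.

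This paper strengthens the theorems of [W1] for the same beam problem and the same algorithm. All the assumptions on the iterates are removed, and the whole sequence is shown to converge in $L^p$, $p<\infty$, to the unique global minimizer. A rate is obtained unless that minimizer is the thinnest uniform beam.

The main step is the uniqueness of the stationary point. We show that a stationary beam is symmetric and has minimum height between the zeros of its bending moment. Each outer part then acts as a cantilever with an explicit tip mass, to which a convexity argument applies. Three ideas are borrowed. The sign properties of the first mode go back to [G1]. The use of a first integral to reduce a fourth order equation to an order preserving system is in the spirit of [V1]. The inequality for the cantilever is a form of Kingman's log-convexity of the spectral radius [K3]; see also [F2].

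## 2. Formulation of the Design Problem

Let $\Omega=[0,1]$, let $\bar h>0$ and $\bar\lambda>0$ be given, and let $L_+^\infty=\{h\in L^\infty(\Omega)\mid h\ge\bar h\}$. We write $(\xi,g)=\int_\Omega\xi g$. A beam of height $h$ has the stiffness and mass forms
$$a_h(y,z)=\int_\Omega h^3y''z'',\qquad b_h(y,z)=\int_\Omega hyz. \tag{2.1}$$
Its eigenvalues $\lambda^1(h)\le\lambda^2(h)\le\dots$ and eigenvectors $y\in H_0^2(\Omega)$ are defined by
$$a_h(y,z)=\lambda b_h(y,z)\qquad\forall z\in H_0^2(\Omega). \tag{2.2}$$
In terms of the bending moment $M=h^3y''$, this reads $M''=\lambda hy$. With $f(h)=\int_\Omega h$ and $\psi(h)=\bar\lambda-\lambda^1(h)$, the design problem of [W1] is
$$\min\{f(h)\mid h\in L_+^\infty,\ \psi(h)\le0\}. \tag{2.3}$$

## 3. The Lowest Eigenvalue: A Summary

The first proposition is essentially classical. It is proved in the Appendix, as are all the results that follow it.

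**Proposition 3.1:** Let $h\in L_+^\infty$.

a) The eigenvalue $\lambda^1(h)$ is simple, and it is the only eigenvalue with a nonnegative eigenvector. This eigenvector $y_h$, normalized by $b_h(y_h,y_h)=1$, is positive in $(0,1)$, and $y_h'$ has exactly one zero there. Its moment $M_h$ is strictly convex, is positive at both ends, and has exactly two zeros.

b) If $z$ is an eigenvector for $\lambda^j(h)$ and $b_h(z,z)=1$, then $h^3z''$ and its derivative are bounded in absolute value by $\lambda^j(h)f(h)^{1/2}$.

c) $\lambda^j(h)\ge\bar h^3j^3/(8f(h))$ for all $j$. □

The forms (2.1) are polynomial in $h$ and $\lambda^1$ is simple. Hence, by the perturbation theory of simple eigenvalues [K2, H1], the map $h\mapsto(\lambda^1(h),y_h)\in\mathbb R\times H_0^2$ is smooth on an $L^\infty$ neighborhood of $L_+^\infty$, and the gradient of $\lambda^1$ is
$$\xi_h=3M_h^2/h^4-\lambda^1(h)y_h^2. \tag{3.1}$$

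Let $F(h)=\{g\mid\|g\|_\infty\le1,\ h+g\in L_+^\infty\}$. The next estimates require a bound on the weight only, not on $\|h\|_\infty$.

**Proposition 3.2:** For every $C_0$ there are $C,\delta>0$ such that, for all $h\in L_+^\infty$ with $f(h)\le C_0$:

a) $\lambda^1(h)\le C$, $\|\xi_h\|_\infty\le C$ and $\lambda^2(h)-\lambda^1(h)\ge\delta$;

b) $\lambda^1(h+sg)\ge\lambda^1(h)+s(\xi_h,g)-Cs^2$ for all $g\in F(h)$, $s\in[0,1]$. □

**Definition 3.1:** A feasible $h$ is *stationary* if, for some $t\in[0,1]$ and $w=t-(1-t)\xi_h$,
$$(1-t)\psi(h)=0,\qquad w\ge0,\qquad w\,(h-\bar h)=0\quad\text{a.e.} \tag{3.2}$$

The value $t=0$ cannot occur, because $(\xi_h,h)=2\lambda^1(h)>0$. The value $t=1$ forces $h\equiv\bar h$. Hence a stationary $h\not\equiv\bar h$ satisfies, with $c=t/(1-t)>0$,
$$\lambda^1(h)=\bar\lambda,\qquad h=\max\Big\{\bar h,\ \Big(\frac{3M_h^2}{c+\bar\lambda y_h^2}\Big)^{1/4}\Big\}. \tag{3.3}$$

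## 4. The Algorithm

We recall the construction in [W1]. Its parameters are $\alpha,\beta,\nu\in(0,1)$, $\varepsilon_0>0$ and $\gamma\ge1$. For $\varepsilon\ge0$, let $k(h,\varepsilon)$ be the least $k$ with $\lambda^{k+1}(h)-\lambda^k(h)>\varepsilon$. Let $G_\varepsilon(h)$ be the closed convex hull in $L^1$ of the functions $-\xi_h^z$, where
$$\xi_h^z=3h^2(z'')^2-\lambda^1(h)z^2$$
and $z$ ranges over the eigenvectors for $\lambda^j(h)$, $j\le k(h,\varepsilon)$, with $b_h(z,z)=1$. Let $G_\varepsilon^+(h)$ be $G_\varepsilon(h)$ if $\psi(h)\ge-\varepsilon$, and empty otherwise. The direction finding problems are
$$\theta_{\psi,\varepsilon}(h)=\min_{g\in F(h)}\max_{\xi\in G_\varepsilon(h)}(\xi,g),\qquad
\theta_{f,\varepsilon}(h)=\min_{g\in F(h)}\max_{\xi\in\{1\}\cup G_\varepsilon^+(h)}(\xi,g). \tag{4.1}$$
Denote their solution sets by $U_{\psi,\varepsilon}(h)$ and $U_{f,\varepsilon}(h)$. With $\Gamma(h)=\exp(-\gamma\psi(h)_+)$, put
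$$U_\varepsilon=\Gamma U_{f,\varepsilon}+(1-\Gamma)U_{\psi,\varepsilon},\qquad
\theta_\varepsilon=\min\{\Gamma\theta_{f,\varepsilon},(1-\Gamma)\theta_{\psi,\varepsilon}\}. \tag{4.2}$$
Finally, $\varepsilon(h)$ is the largest $\varepsilon\in\{0,\varepsilon_0,\nu\varepsilon_0,\nu^2\varepsilon_0,\dots\}$ with $\theta_\varepsilon(h)\le-\varepsilon$, and $\theta(h)=\theta_{\varepsilon(h)}(h)$, $U(h)=U_{\varepsilon(h)}(h)$.

**Algorithm 4.1 [W1]**

*Step 0:* Choose $h_0\in L_+^\infty$ and put $i=0$.

*Step 1:* If $\theta(h_i)=0$, stop. Otherwise choose any $g_i\in U(h_i)$.

*Step 2:* Let $s_i$ be the largest $s\in\{1,\beta,\beta^2,\dots\}$ that passes the applicable test:

- if $\psi(h_i)>0$: $\ \psi(h_i+sg_i)-\psi(h_i)\le\alpha s\theta(h_i)$;
- if $\psi(h_i)\le0$: $\ f(h_i+sg_i)-f(h_i)\le\alpha s\theta(h_i)$ and $\psi(h_i+sg_i)\le0$.

*Step 3:* Put $h_{i+1}=h_i+s_ig_i$, increase $i$ by one, and return to Step 1. □

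The following result takes the place of the assumptions in [W1].

**Proposition 4.1:**

a) The number $k(h,\varepsilon)$ is finite and the problems (4.1) have solutions. For every $\Lambda$ there is a $C$ such that
$$\theta_{\psi,\varepsilon}(h)\le-\frac{\lambda^1(h)}{Cf(h)^{1/2}}\qquad\text{whenever }\lambda^1(h)\le\Lambda,\ \varepsilon\le\varepsilon_0.$$

b) $\theta(h)=0\iff\varepsilon(h)=0\iff h$ is stationary.

c) For every $C_0$ there is a $\kappa>0$ such that, if $f(h)\le C_0$ and $g\in U(h)$, every $s\in(0,\kappa\varepsilon(h)]$ passes the test in Step 2. In particular, local minimizers of (2.3) are stationary. □

Next we describe the stationary points.

**Proposition 4.2:** A stationary $h\not\equiv\bar h$ is Lipschitz continuous and symmetric about $x=1/2$. It equals $\bar h$ on an interval whose interior contains both zeros of $M_h$, and it increases strictly from the ends of this interval toward the supports. □

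**Proposition 4.3:** Problem (2.3) has at most one stationary point. □

We can now state the main results.

**Theorem 4.1:** Let $\bar h,\bar\lambda>0$ be arbitrary.

a) Problem (2.3) has exactly one stationary point $\hat h$. It is the global minimizer, and there is no other local minimizer.

b) For every $h_0\in L_+^\infty$, Algorithm 4.1 either stops at $\hat h$, or constructs a sequence which is bounded in $L^\infty$ and satisfies
$$\|h_i-\hat h\|_p\to0\quad(1\le p<\infty),\qquad\psi(h_i)_+\to0,\qquad\sum_i\varepsilon(h_i)^2<\infty.\quad\square$$

An $L^\infty$ accumulation point must equal $\hat h$, so this contains Theorems 4.1 and 4.2 of [W1]. If $\lambda^1(\bar h)\ge\bar\lambda$, then obviously $\hat h\equiv\bar h$. In the remaining case we also have a rate.

**Theorem 4.2:** Suppose that $\lambda^1(\bar h)<\bar\lambda$. For every infinite sequence constructed by Algorithm 4.1 there is a $C$ such that, for all $i\ge1$,
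$$|f(h_i)-f(\hat h)|+\psi(h_i)_+\le C/i,\qquad\|h_i-\hat h\|_2\le Ci^{-1/4}.\quad\square$$

## 5. Conclusion

For the beam problem (2.3), the first order condition is sufficient for global optimality, and the local method of [W1] finds the lightest design. As in [W1], the algorithm is conceptual: eigenvalues and search directions are computed exactly. We have not proved convergence of the iterates in the $L^\infty$ norm. The proofs use the one dimensional geometry and the cubic stiffness law, and we make no claim for plates or membranes.

## Appendix A: Proofs

The letters $C$ and $\kappa$ denote positive constants which may change from line to line.

### A1. Proof of Propositions 3.1 and 3.2

Let $\rho$ be bounded and positive a.e. Suppose that $y\in H_0^2$ and $y''=\rho M$, with $M\not\equiv0$ continuous. Then $\rho M$ is orthogonal to all affine functions, so $M$ changes sign at least twice. If $M$ is convex, its signs must be $+,-,+$. Then $y'$ rises, falls and rises again. Hence $y'$ has one zero in $(0,1)$, and $y>0$ there.

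Let $k_x(s)=(x-s)_+$, and let $\Pi$ be the orthogonal projection of $L^2(\rho\,ds)$ onto the affine functions. The clamped beam with stiffness $1/\rho$ has the symmetric Green's function
$$\mathcal G_\rho(x,x')=\int_\Omega\rho\,k_x\,(k_{x'}-\Pi k_{x'}). \tag{A1.1}$$
The moment $k_{x'}-\Pi k_{x'}$ is convex, so $\mathcal G_\rho>0$ on $(0,1)^2$.

**Proof of Proposition 3.1:** a) Take $\rho=h^{-3}$. The eigenvectors for $\lambda^1$ are the maximizers of $\iint\mathcal G_\rho(x,x')(hy)(x)(hy)(x')/b_h(y,y)$. Replacing $y$ by $|y|$ increases this quotient unless $y$ has one sign. Thus each such eigenvector has one sign, and its moment is strictly convex when that sign is positive. The assertions follow from the sign argument above and from orthogonality.

b) The second derivative of $h^3z''$ has $L^1$ norm at most $\lambda^jf^{1/2}$. Since $h^3z''$ has two zeros, its first derivative also vanishes somewhere. Now integrate twice.

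c) The $z\in H_0^2$ which vanish together with $z'$ at the multiples of $1/n$ form a subspace of codimension $2n-2$. On it, $\|z\|_\infty^2\le(n\bar h)^{-3}a_h(z,z)$. Thus $\lambda^{2n-1}\ge(n\bar h)^3/f$. Take $n=\lceil j/2\rceil$. □

**Proof of Proposition 3.2:** a) Let $f(h_n)\le C_0$. Along a subsequence, $h_n\,dx\to\mu$ weak* as measures and $h_n^{-3}\to\rho$ weak* in $L^\infty$. We have $\mu\ge\bar h\,dx$. Hölder's inequality gives $\int_A\rho\ge|A|^4/C_0^3$ for measurable $A$, so $\rho>0$ a.e. By (A1.1), the Green's functions are equi-Lipschitz and converge pointwise, hence uniformly, to $\mathcal G_\rho$. Therefore
$$\liminf 1/\lambda^1(h_n)\ge\mu(\Omega)^{-1}\iint\mathcal G_\rho\,d\mu\,d\mu>0.$$
This bounds $\lambda^1$, and Proposition 3.1b) then bounds $\xi_h$.

Suppose that $\lambda^2(h_n)-\lambda^1(h_n)\to0$. By Proposition 3.1b), the first two eigenvectors converge uniformly along a subsequence to functions $y\ge0$ and $z$. These are orthonormal in $L^2(\mu)$ and solve the same equation $y=\lambda\int\mathcal G_\rho y\,d\mu$. In particular $y>0$ in $(0,1)$. Integrating $|z|\le\lambda\int\mathcal G_\rho|z|\,d\mu$ against $y\,d\mu$ gives an equality. Hence $z$ has one sign, which contradicts orthogonality.

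b) Write $\lambda=\lambda^1(h)$ and $y=y_h$. For $C_1\ge1$ and $s\le1/C_1$, consider the form
$$q=a_{h+sg}-\big(\lambda+s(\xi_h,g)-C_1s^2\big)b_{h+sg}.$$
We have $|g|\le h/\bar h$, and $\lambda$ is bounded above and away from zero. For $b_h(y,z)=0$, part a) therefore gives
$$q(y,y)\ge(C_1-C)s^2,\quad|q(y,z)|\le Cs\,a_h(z,z)^{1/2},\quad q(z,z)\ge(\kappa-Cs)a_h(z,z),$$
with $C,\kappa$ independent of $C_1$. For large $C_1$ the form $q$ is thus nonnegative, which is the assertion. For $s>1/C_1$ it suffices to enlarge the constant, since $\lambda^1(h+sg)>0$. □

### A2. Proof of Proposition 4.1

a) If $k\le k(h,\varepsilon)$, then $\lambda^k\le\lambda^1+k\varepsilon$. By Proposition 3.1c), $k^2\le8(\lambda^1+\varepsilon)f/\bar h^3$. So $k(h,\varepsilon)$ is finite and $G_\varepsilon(h)$ is compact. The minima in (4.1) are attained because $F(h)$ is weak* compact.

Now let $\lambda^1\le\Lambda$, $\varepsilon\le\varepsilon_0$ and $k=k(h,\varepsilon)$. Then $\lambda^k\le Cf^{1/2}$. Put $K=(3\lambda^kf)^{1/3}\le Cf^{1/2}$ and $g=\min\{h,K\}/K\in F(h)$. For a normalized eigenvector $z$ of $\lambda^j$, $j\le k$, Proposition 3.1b) yields
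$$K(\xi_h^z,g)\ge3\int_{\{h\le K\}}h^3(z'')^2-\lambda^1\ge3\lambda^j-\frac{3(\lambda^j)^2f}{K^3}-\lambda^1\ge\lambda^1.$$
This is the required bound.

b) The function $\varepsilon\mapsto\theta_\varepsilon(h)$ is nonpositive, nondecreasing, and constant near $0$. Hence each of $\theta(h)=0$ and $\varepsilon(h)=0$ is equivalent to $\theta_0(h)=0$. By a), this means that $\psi(h)\le0$ and $\theta_{f,0}(h)=0$.

When $k(h,\varepsilon)=1$, the minimax theorem gives
$$-\theta_{f,\varepsilon}(h)=\min_t\Big[-\min_{g\in F(h)}(w,g)\Big]=\min_t\int_\Omega\big(w_-+w_+\min\{1,h-\bar h\}\big). \tag{A2.1}$$
Here $w=t-(1-t)\xi_h$, and $t$ ranges over $[0,1]$, except that $t=1$ if $\psi(h)<-\varepsilon$. For feasible $h$ and $\varepsilon=0$, this quantity vanishes exactly when (3.2) holds.

c) Since $-\xi_h\in G_\varepsilon(h)$, every $g\in U(h)$ satisfies
$$-(\xi_h,g)\le\theta(h)\ \text{ if }\psi(h)\ge-\varepsilon(h),\qquad(1,g)\le\theta(h)\ \text{ if }\psi(h)\le0,\qquad(1,g)\le1-\Gamma(h). \tag{A2.2}$$
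The test on $f$ therefore always holds. If $\psi(h)\ge-\varepsilon(h)$, Proposition 3.2 gives $\psi(h+sg)-\psi(h)\le s\theta(h)+Cs^2$, which is at most $\alpha s\theta(h)$ for $s\le(1-\alpha)\varepsilon(h)/C$. If $\psi(h)<-\varepsilon(h)$, it gives $\psi(h+sg)\le-\varepsilon(h)+Cs$. □

### A3. Proof of Proposition 4.2

Let $h\not\equiv\bar h$ be stationary. We rescale $x$ so that $\bar\lambda=1$, and place the origin at the minimum point of $M$. Put
$$v=-y',\qquad Q=M',\qquad R=(c+y^2)^{1/2},\qquad\eta=(\sqrt3|M|/R)^{1/2}.$$
By (3.3), $(y,M)$ solves the autonomous, locally Lipschitz system
$$y''=M/h^3,\qquad M''=hy,\qquad h=\max\{\bar h,\eta\}. \tag{A3.1}$$
Two scalings remain at our disposal. We may multiply $(y,M,\sqrt c)$ by a positive constant. We may also multiply $x$, $(h,\bar h)$ and $M$ by $\sigma$, $\sigma^2$ and $\sigma^4$, respectively.

Define
$$\Phi(y,M)=\min_{p\ge\bar h}\{M^2/p^3+(c+y^2)p\}.$$
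The minimizer is $\max\{\bar h,\eta\}$, so (A3.1) reads $y''=\Phi_M/2$, $M''=\Phi_y/2$. Consequently
$$H=\Phi(y,M)+2vQ \tag{A3.2}$$
is constant. Note that $\Phi_y=2y\max\{\bar h,\eta\}$ is strictly increasing in $y\ge0$. On either side of the origin, $M$ can serve as the independent variable. With $\zeta=Q^2$,
$$\frac{d\zeta}{dM}=\Phi_y(y,M),\qquad\frac{dy}{dM}=-\frac vQ=-\frac{H-\Phi(y,M)}{2\zeta}. \tag{A3.3}$$

**Fact A3.1:** The functions $y$, $M$ and $h$ are even.

*Proof:* At both supports, $M>0$ and $\Phi(0,M)=H$. So $M$ has the same value $M_e$ at both. If $y'(0)=0$, the claim follows from uniqueness for (A3.1). Otherwise we may assume that $y'(0)<0$. Then $vQ>0$ in the interior of the right branch.

Denote the left and right branches, as functions of $M$, by the subscripts $-$ and $+$. Initially $y_->y_+$. While this holds, $\zeta_--\zeta_+$ is positive and increasing. At a first $M<M_e$ with $y_-=y_+$, we would have $H-\Phi>0$, and (A3.3) would give $d(y_--y_+)/dM>0$. This is impossible. Hence $y_->y_+$ on $(M(0),M_e)$, and $\zeta_-(M_e)>\zeta_+(M_e)$.

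On the other hand, Taylor expansion at the supports gives
$$y_\pm\sim\frac{\Phi_M(0,M_e)(M_e-M)^2}{4\zeta_\pm(M_e)}.$$
So $y_-<y_+$ near $M_e$, a contradiction. □

The beam thus occupies an interval $[-L,L]$, and $y,v,Q>0$ on $(0,L)$. Let $a\in(0,L)$ be the zero of $M$.

**Fact A3.2:** On $(a,L)$,
$$v^7MQ\le\tfrac{64}{243}\,(cy+y^3/3)^3\le0.0276\,R^9. \tag{A3.4}$$

*Proof:* Since $h\ge\eta$, we have $v'\ge-R/(\sqrt3\eta)$ and $Q'\ge\eta y$. Also $R'=-yv/R$. Put
$$V_1=\frac{3v^2M}{2\eta},\qquad V_2=\frac{\sqrt3\,v^3Q}{4R}.$$
As $V_1$ is a constant multiple of $v^2(MR)^{1/2}$, we find
$$V_1'\ge-vR^2+\frac{3v^2Q}{4\eta}-\frac{\sqrt3\,v^3\eta y}{4R},\qquad
V_2'\ge-\frac{3v^2Q}{4\eta}+\frac{\sqrt3\,v^3\eta y}{4R}.$$
Hence $V_1+V_2-cy-y^3/3$ is nondecreasing. It vanishes at $L$, so $V_1+V_2\le cy+y^3/3$. The first inequality now follows from
$$(V_1+V_2)^3\ge\tfrac{27}{4}V_1^2V_2=\tfrac{243}{64}v^7MQ.$$
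For the second, put $\sigma=y/R$. Then $(cy+y^3/3)/R^3=\sigma-2\sigma^3/3\le\sqrt2/3$, and $128\sqrt2/6561<0.0276$. □

We now scale so that $h(0)=1$, $y(0)=1+B$ and $M(0)=-(1-B)$, where $|B|<1$. The solution for a uniform beam of height $1$ with the same data at the origin is
$$\tilde y=\cos x+B\cosh x,\quad\tilde M=B\cosh x-\cos x,\quad\tilde v=\sin x-B\sinh x,\quad\tilde Q=\sin x+B\sinh x. \tag{A3.5}$$
Let $x_0\in(0,\pi/2]$ be the first zero of $\cos x-|B|\cosh x$. On $(0,x_0)$ we have $\tilde M<0$ and $\tilde y,\tilde v,\tilde Q>0$.

Put $D=3\tilde M^2-\tilde y^2$. Since $\eta(0)\le1$, we have $D(0)\le c$. On $(0,x_0)$, the derivative $D'=-2(3|\tilde M|\tilde Q-\tilde y\tilde v)$ is negative wherever $D>0$. For $B\ge0$ this follows from $\tilde Q\ge\tilde v$. For $B<0$ it follows from
$$|\tilde M|\tilde Q-\tilde y\tilde v=2|B|(\sin x\cosh x-\cos x\sinh x)>0.$$
Therefore
$$D<c\quad\text{on }(0,x_0]. \tag{A3.6}$$

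**Fact A3.3:** $h(0)=\bar h$.

*Proof:* Suppose that $\bar h<1$. Then $\eta(0)=1$, so
$$c=2-8B+2B^2>0,\qquad B<2-\sqrt3<0.268.$$

*(i) Comparison.* Let $x_*>0$ be such that $\tilde y\ge0$, $\tilde v>0$ and $D\le c$ on $(0,x_*]$. We claim that $M$ takes the value $\tilde M(x_*)$ at a point of $(0,L)$, and that at this common value of the moment
$$y\le\tilde y,\qquad Q\le\tilde Q,\qquad vQ\ge\tilde v\tilde Q. \tag{A3.7}$$

Regard both solutions as functions of $M$, and put $\tilde\zeta=\tilde Q^2$ and $t=M-M(0)$. Both $y$ and $\tilde y$ equal $y(0)-|M(0)|t/y(0)+o(t)$. It follows that $h=\eta=1-t/(3|M(0)|)+o(t)$. For small $t>0$ we thus have $d(\tilde\zeta-\zeta)/dM=2(\tilde y-hy)>0$, and so $Q<\tilde Q$. Then $dv/dM=|M|/(h^3Q)>d\tilde v/dM$. Hence $v>\tilde v$ and $y<\tilde y$ for small $t>0$.

As long as $y\le\tilde y$, the condition $D\le c$ gives $\Phi_y(y,M)\le\Phi_y(\tilde y,M)\le2\tilde y$. So $\tilde\zeta-\zeta$ remains positive. Moreover, $p=1$ is admissible in the definition of $\Phi$, so
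$$2vQ=H-\Phi(y,M)\ge H-(M^2+c+\tilde y^2)=2\tilde v\tilde Q>0.$$
Hence $dy/dM=-vQ/\zeta<d\tilde y/dM$, and the ordering persists. The last display also shows that the support, where $v=0$, is not reached. This proves the claim.

If $B\le0$, take $x_*=x_0$. Then $\tilde y(x_*)=0$, and (A3.7) contradicts $y>0$.

Let $B>0$. Then $\tilde y,\tilde v>0$ on $(0,\pi/2]$, since $\sin x/\sinh x>0.43$ there, and $D$ increases on $[x_0,\pi/2]$. By (A3.6), any $x_*\le\pi/2$ with $\tilde M(x_*)>0$ and $D(x_*)\le c$ is admissible. By (A3.7), $v^7Q=v^6(vQ)\ge\tilde v^7\tilde Q$. So (A3.4) holds at $x_*$ for the functions (A3.5), with $\tilde R=(c+\tilde y^2)^{1/2}$ in place of $R$. We now exhibit an admissible $x_*$ at which it fails.

*(ii) The case $0<B\le0.19$.* Take $x_*=\pi/2$. There $\tilde M=\tilde y=B\cosh(\pi/2)$, and $D=2\tilde y^2<0.46<c$. Also
$$\tilde v\tilde Q=1-B^2\sinh^2(\pi/2)\ge3.5\,\tilde y^2,$$
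as one checks at $B=0.19$, and
$$2.2\,\tilde v^2-(c+\tilde y^2/3)\ge0.2-2.13B+7.5B^2>0.$$
The left side of (A3.4) is therefore at least $3.5\,\tilde v^6\tilde y^3$. The middle term is at most $\frac{64}{243}(2.2)^3\tilde v^6\tilde y^3<2.81\,\tilde v^6\tilde y^3$, a contradiction.

*(iii) The case $0.19\le B\le0.268$.* Take $x_*=1.5$ for $B\le0.225$, and $x_*=1.4$ otherwise. With $c=2-8B+2B^2$, formula (A3.5) gives the following rounded values.

| $x_*$ | $B$ | $\tilde v/\tilde R$ | $\tilde M/\tilde R$ | $\tilde Q/\tilde R$ | $\tilde v^7\tilde M\tilde Q/\tilde R^9$ |
|---|---|---|---|---|---|
| 1.5 | 0.190 | 0.6547 | 0.4154 | 1.548 | 0.0332 |
| 1.5 | 0.225 | 0.6375 | 0.5639 | 1.816 | 0.0438 |
| 1.4 | 0.225 | 0.6524 | 0.3678 | 1.656 | 0.0306 |
| 1.4 | 0.268 | 0.6367 | 0.5447 | 2.005 | 0.0463 |

These endpoint values suffice. Indeed, to four decimals, $\tilde R^2$ equals
$$2.0050-7.6672B+7.5338B^2\quad(x_*=1.5),\qquad2.0289-7.2688B+6.6264B^2\quad(x_*=1.4).$$
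Both discriminants are negative, so $\tilde R$ is convex in $B$. On our intervals $\tilde R$ decreases and $\tilde M$ increases. Hence $0<\tilde M/\tilde R<1/\sqrt3$ throughout, and $x_*$ is admissible.

The function $(\tilde v^7\tilde M\tilde Q)^{1/9}$ is a geometric mean of positive affine functions of $B$. Therefore $(\tilde v^7\tilde M\tilde Q)^{1/9}-(0.0276)^{1/9}\tilde R$ is concave in $B$. It is positive at the ends of each interval, and hence on the whole interval. This contradicts (A3.4). □

Thus $\bar h=1$ in our units. By (A3.6), the functions (A3.5) solve (A3.1) on $[0,x_0]$. So they coincide there with $(y,M)$, and $a=x_0$. We have $\eta(a)=0$, and $\eta'>0$ on $(a,L]$. Hence there is an $x_1\in(a,L)$ such that
$$h=1>\eta\ \text{ on }(0,x_1),\qquad h=\eta\ \text{ and }\ h'\ge\kappa>0\ \text{ on }(x_1,L]. \tag{A3.8}$$
This proves Proposition 4.2. □

### A4. Proof of Proposition 4.3

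We keep the units $\bar h=\bar\lambda=1$ and the notation of Section A3 for a stationary $h\not\equiv1$.

**Fact A4.1:** $a>0.98$.

*Proof:* On $(a,L)$ the function $\sigma=(\sqrt3M/y)^{1/2}$ exceeds $\eta$ and increases from $0$ to $\infty$. Let $\sigma(x_2)=1$. Then (A3.5) describes the solution on $[0,x_2]$. Hence $x_2<\pi/2$ and $B\cosh x_2=(2+\sqrt3)\cos x_2$.

On $[x_2,L)$ we have $h\le\sigma$. The positive functions $p=\sqrt\sigma\,v/y$ and $q=\sqrt\sigma\,Q/M$ therefore satisfy
$$\sqrt\sigma\,p'\le\tfrac54p^2+\tfrac14pq-\tfrac1{\sqrt3},\qquad\sqrt\sigma\,q'\le\sqrt3-\tfrac34q^2+\tfrac14pq.$$
So $(p,q)$ cannot leave the box $\{p<0.4,\ q<3\}$. But $p$ is unbounded near $L$, because $y(L)=0$. Hence the point
$$p(x_2)=\frac{\tan x_2-(2+\sqrt3)\tanh x_2}{3+\sqrt3},\qquad q(x_2)=\frac{\tan x_2+(2+\sqrt3)\tanh x_2}{1+\sqrt3}$$
lies outside the box. The first expression is convex in $x_2$ and vanishes at $0$, and the second is increasing. At $1.365$ they are less than $0.33$ and $2.96$, respectively. Thus $x_2>1.365$, and
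$$\frac{\cos a}{\cosh a}=B<(2+\sqrt3)\frac{\cos1.365}{\cosh1.365}<0.366<\frac{\cos0.98}{\cosh0.98}.\quad\square$$

For $a\in(0,\pi/2)$ define
$$m(a)=\tfrac12(\tan a+\tanh a),\qquad P(a)=\tfrac12(\tan a-\tanh a),\qquad n=m'/m.$$
Then $m'=1+2mP$ and $P'=m^2+P^2$. In particular, $a+1/P(a)$ is decreasing. For $a\ge0.98$ we have $m\ge1.1$ and $0<P\le m-3/4$. Hence
$$mm'\Big(\frac{n'}n-2P\Big)=2m^4-2m^2P^2-4mP-1\ge3m^3-\tfrac{41}8m^2+3m-1>0, \tag{A4.1}$$
because the last polynomial is increasing and is positive at $1.1$.

From here on, tildes refer to a second design. Call a bounded even design $\tilde h\ge1$ on an interval $[-\tilde L,\tilde L]$ *flat* if its lowest eigenvalue is $1$ and $\tilde h=1$ between the zeros $\pm\tilde a$ of its moment. Our $h$ is flat.

On $[0,\tilde a]$, the mode of a flat design is a multiple of $\cos x+\tilde B\cosh x$, where $\tilde a<\pi/2$ and $\tilde B=\cos\tilde a/\cosh\tilde a$. At $\tilde a$, this mode satisfies $Q=m(\tilde a)y$ and $v=P(\tilde a)y$. Since it is strictly convex on $(\tilde a,\tilde L)$,
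$$\tilde L>\tilde a+1/P(\tilde a). \tag{A4.2}$$

Put
$$\ell=L-a,\qquad W=\int_a^Lh,\qquad\Delta=W-\ell>0,\qquad E=H-c,$$
and define $\tilde\ell$ and $\tilde W$ in the same way. Evaluating (A3.2) at $a$, and integrating $H\ge\Phi>ch$ over $(a,L)$, we obtain
$$E=y(a)^2m'(a),\qquad E\ell-c\Delta=H\ell-cW>0. \tag{A4.3}$$

Let $r=\tilde\ell/\ell$ and $\tau=\log r$. For $x\in(a,L)$, let
$$u(x)=\log\frac{\tilde h(\tilde a+r(x-a))}{h(x)}.$$
Then $\tilde W=\int_a^Lhe^{u+\tau}$. By Jensen's inequality,
$$J:=W\log(\tilde W/W)-\int_a^Lh\,(u+\tau)\ge0,$$
with equality only for constant $u$.

**Fact A4.2:** For every flat $\tilde h$,
$$cW\log\frac{\tilde W}W\ge cJ+H\ell\log r+\frac E{n(a)}\log\frac{m(\tilde a)}{m(a)}.$$

*Proof:* On $[a,L]$, put $d\mu=h\,dx+m(a)\delta_a$ and $d\rho=h^{-3}ds$. Then
$$y(x)=\int(s-x)_+M(s)\,d\rho(s),\qquad M(s)=\int(s-x)_+y(x)\,d\mu(x).$$
The measure $d\pi=(s-x)_+y(x)M(s)\,d\mu\,d\rho$ therefore has the marginals $y^2d\mu$ and $M^2d\rho$. Let $N$ be its total mass.

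The same identities hold for $\tilde h$, with positive functions. By Schur's test, the corresponding operator from $L^2(\tilde\rho)$ to $L^2(\tilde\mu)$ has norm at most $1$. Pull this operator back to $[a,L]$ by the affine map above. Its kernel becomes $e^\tau(s-x)_+$, and the measures become $e^pd\mu$ and $e^qd\rho$. Here $q=\tau-3u$, $p=u+\tau$ on $(a,L)$, and $p(a)=\log(m(\tilde a)/m(a))$.

Testing with $ye^{-p/2}$ and $Me^{-q/2}$ gives $\int e^{\tau+p(x)/2+q(s)/2}d\pi\le N$. By Jensen's inequality,
$$\begin{aligned}0&\ge2N\tau+\int py^2d\mu+\int qM^2d\rho\\
&=m(a)y(a)^2p(a)+\tau\Big(2N+\int_a^L\Phi\Big)-c\int_a^Lh(u+\tau)+\int_a^L\omega u,\end{aligned}$$
where $\omega=(c+y^2)h-3M^2/h^3\ge0$. The last integral is nonnegative, because $\omega=0$ where $h>1$, and $u\ge0$ where $h=1$. Integration by parts gives $N=\int_a^LvQ$, so the coefficient of $\tau$ is $H\ell$. Finally, $m(a)y(a)^2=E/n(a)$ by (A4.3). □

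**Fact A4.3:** Let $\tilde a\in(0.98,\pi/2)$ satisfy $L>\tilde a+1/P(\tilde a)$, and let $r=(L-\tilde a)/\ell$. Then
$$S(r):=H\ell\log r+\frac E{n(a)}\log\frac{m(L-\ell r)}{m(a)}-cW\log\frac{\ell r+\Delta}W\ \ge\ (H\ell-cW)\Big(\log r+\frac1r-1\Big).$$

*Proof:* Every $a'$ between $a$ and $\tilde a$ satisfies $a'>0.98$ and $L-a'>1/P(a')$. By (A4.1), $(L-a')n'(a')/n(a')\ge2$. Hence $r^2n(L-\ell r)$ is nonincreasing in $r$ on the corresponding interval. We have $S(1)=0$ and
$$\frac{S'(r)}\ell=E\Big(\frac1r-\frac{n(L-\ell r)}{n(a)}\Big)-\frac{c\Delta(r-1)}{r(\ell r+\Delta)}.$$
On both sides of $r=1$ it follows that $S'(r)/(r-1)\ge(E\ell-c\Delta)/r^2$. Integrate and use (A4.3). □

Suppose that $\tilde h$ is flat, $\tilde L=L$ and $\tilde a>0.98$. Since $\tilde W-\tilde\ell-\Delta=\int_0^L(\tilde h-h)$, the last two facts and (A4.2) give
$$cW\log\Big(1+\frac{\int_0^L(\tilde h-h)}{\tilde\ell+\Delta}\Big)\ \ge\ cJ+(H\ell-cW)\Big(\log r+\frac1r-1\Big). \tag{A4.4}$$

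Now let $h$ and $\tilde h$ be stationary, neither identically $1$, and labelled so that $\tilde h$ is not heavier than $h$. By Proposition 4.2 and Fact A4.1, (A4.4) applies. It forces $r=1$, $J=0$ and equal weights. Hence $u=0$ and $\tilde h=h$.

It remains to exclude a stationary $h\not\equiv1$ when the constant design $1$ is feasible. Feasibility means that $L\le L_0$, where $L_0=2.365\ldots<\pi$ is the half-length of the uniform beam with lowest eigenvalue $1$. That beam is flat, and its mode is $\cos x+B_0\cosh x$ with $B_0=\sin L_0/\sinh L_0$. Let $a_0$ be the positive zero of its moment.

On $(x_1,L)$, the curvature $y''=3^{-3/4}R^{3/2}M^{-1/2}$ decreases, while $B\cosh x-\cos x$ increases. The two agree on $[0,x_1]$. Hence $0=y'(L)<B\sinh L-\sin L$. Since $\sin x/\sinh x$ decreases on $(0,\pi)$, we get $B>B_0$. Thus $a<a_0$, and $L>a_0+1/P(a_0)$.

Fact A4.2, applied to the uniform beam, gives
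$$cW\log\frac{\tilde\ell}W\ge H\ell\log\frac{\tilde\ell}\ell+\frac E{n(a)}\log\frac{m(a_0)}{m(a)}$$
for $\tilde\ell=L_0-a_0$. Because $H\ell>cW$, this remains true for $\tilde\ell=L-a_0$. Fact A4.3 then yields $\tilde\ell\ge\tilde\ell+\Delta$, which is false. This proves Proposition 4.3. □

### A5. Proof of Theorem 4.1

If the algorithm stops, it does so at a stationary point. Suppose that it does not. We abbreviate $f(h_i)$, $\psi(h_i)$, $\varepsilon(h_i)$, $\lambda^1(h_i)$, etc., to $f_i,\psi_i,\varepsilon_i,\lambda_i$.

*(i) The weights are bounded.* The indices with $\psi_i>0$ form an initial segment $I$, possibly empty or infinite, on which $\lambda_i$ increases. For $i\in I$, Step 2, Proposition 4.1a) and (A2.2) give
$$f_{i+1}-f_i\le s_i(1-\Gamma_i)\le Cf_i^{1/2}(\psi_i-\psi_{i+1}). \tag{A5.1}$$
Hence $f_{i+1}^{1/2}-f_i^{1/2}\le C(\psi_i-\psi_{i+1})$, and $f_i$ is bounded on $I$. The step that leaves $I$ adds at most $1$ to the weight, and later steps decrease it.

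Proposition 3.2 thus holds uniformly along the sequence. Also, $\lambda_i$ is bounded away from zero, so $\theta_{\psi,\varepsilon}(h_i)\le-\kappa$ for all $\varepsilon\le\varepsilon_0$. By (A5.1),
$$\sum_is_i(1-\Gamma_i)<\infty. \tag{A5.2}$$

*(ii) Descent.* Proposition 4.1c) gives $s_i\ge\kappa\varepsilon_i$. So each step decreases $\psi$ (for $i\in I$) or $f$ (for $i\notin I$) by at least $\kappa\varepsilon_i^2$. In view of (A5.1), for every sufficiently large $A$,
$$f_{i+1}+A(\psi_{i+1})_+\le f_i+A(\psi_i)_+-\kappa\varepsilon_i^2 \tag{A5.3}$$
for all $i$, except possibly the last index of $I$. Hence $\sum\varepsilon_i^2<\infty$.

*(iii) Approximate multipliers.* Let $i$ be so large that $\varepsilon_i'=\varepsilon_i/\nu<\min\{\delta,\varepsilon_0\}$. Then $k(h_i,\varepsilon_i')=1$, and the maximality of $\varepsilon_i$ gives $\theta_{\varepsilon_i'}(h_i)>-\varepsilon_i'$. Since $\psi_i\le\bar\lambda$, it follows from (4.2) that $(\psi_i)_+\le C\varepsilon_i$ and $|\theta_{f,\varepsilon_i'}(h_i)|\le C\varepsilon_i$.

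Let $t_i$ be optimal in (A2.1) for $\varepsilon=\varepsilon_i'$, and put $w_i=t_i-(1-t_i)\xi_i$. Then
$$-\min_{g\in F(h_i)}(w_i,g)\le C\varepsilon_i,\qquad(1-t_i)|\psi_i|\le C\varepsilon_i. \tag{A5.4}$$
Some $g\in F(h_i)$ has $(\xi_i,g)\ge\kappa$. Hence $t_i-(1-t_i)\kappa\ge-C\varepsilon_i$, and $t_i\ge\underline t>0$ for large $i$.

*(iv) The iterates are bounded in $L^\infty$.* The moments $M_i$ are uniformly bounded. By (3.1), there is a $K$ such that, for large $i$, $w_i>0$ wherever $h_i>K$. Write $g_i=\Gamma_ig_f+(1-\Gamma_i)g_\psi$, as in (4.2).

If $\psi_i<-\varepsilon_i$, then $g_f$ minimizes $(1,g)$ over $F(h_i)$, so $g_f\le0$. Otherwise the problems (4.1) for $\varepsilon_i$ and $\varepsilon_i'$ coincide, and $g_f$ minimizes $(w_i,g)$ over $F(h_i)$. In both cases $g_f\le0$ where $h_i>K$. Thus
$$\|h_{i+1}\|_\infty\le\max\{\|h_i\|_\infty,K+1\}+s_i(1-\Gamma_i),$$
and (A5.2) gives the bound.

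*(v) Convergence.* Put
$$\eta_i=\Big(\frac{3(1-t_i)M_i^2}{t_i+(1-t_i)\lambda_iy_i^2}\Big)^{1/4},\qquad T_i=\max\{\bar h,\eta_i\}.$$
Then $w_i=(t_i+(1-t_i)\lambda_iy_i^2)(1-\eta_i^4/h_i^4)$, and the first factor is at least $\underline t$. Where $h_i<T_i$, we therefore have $(w_i)_-\ge\kappa(T_i-h_i)$. Where $h_i>T_i$, both $(w_i)_+$ and $\min\{1,h_i-\bar h\}$ are at least $\kappa(h_i-T_i)$. By (A2.1) and (A5.4),
$$\|h_i-T_i\|_2^2\le C\varepsilon_i. \tag{A5.5}$$

By Proposition 3.1b), every subsequence has a further subsequence along which $t_i\to t$, $\lambda_i\to\lambda$, $y_i\to y$ in $C^1$, and $M_i\to M$ uniformly. Then $T_i$ converges uniformly to some $h$, and $h_i\to h$ in every $L^p$, $p<\infty$, by (iv) and (A5.5).

In the limit, $y''=M/h^3$, $M''=\lambda hy$, $y\ge0$ and $b_h(y,y)=1$. So $\lambda=\lambda^1(h)$ and $y=y_h$. By (iii) and the formula for $T_i$, the design $h$ is feasible and satisfies (3.2) with the multiplier $t$.

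A stationary point $\hat h$ therefore exists. By Proposition 4.3 it is unique, so the whole sequence converges to it. This proves b).

Finally, start the algorithm at an arbitrary feasible $h_0$. The weight then decreases at every step, so $f(\hat h)\le f(h_0)$. Thus $\hat h$ is a global minimizer. By Proposition 4.1c), there is no other local minimizer. This proves a). □

### A6. Proof of Theorem 4.2

Here $\hat h\not\equiv\bar h$. We first show that it is nondegenerate, using the units and notation of Sections A3 and A4 with $h=\hat h$. By (A3.8), the right side of (A3.1) is differentiable at $(y(x),M(x))$ for all but finitely many $x$. The linearized system is
$$\dot y''=\frac{\dot M}{h^3}-\frac{3Mg}{h^4},\qquad\dot M''=h\dot y+yg,\qquad
g=\frac h2\Big(\frac{\dot M}M-\frac{y\dot y}{R^2}\Big)\mathbf 1_{\{|x|>x_1\}}. \tag{A6.1}$$

**Fact A6.1:** The only solution of (A6.1) with $\dot y=\dot y'=0$ at $\pm L$ is zero.

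*Proof:* The even and odd parts of a solution are again solutions, so we treat them separately.

*Odd solutions.* The linearized first integral $Q'\dot y+y''\dot M-Q\dot y'-y'\dot M'$ is constant and odd, and hence zero. At $L$ this gives $\dot M(L)=0$. On $(0,L]$ put
$$p=(Q\dot y-y'\dot M)/Q^2,\qquad q=Q\dot M'-Q'\dot M.$$
Differentiating and using the first integral, we find $p'=2vq/Q^3$ and $q'=\frac12\Phi_{yy}Q^2p$ a.e. Since $\Phi_{yy}\ge0$,
$$(pq)'\ge2vq^2/Q^3\ge0.$$
As $x\to0$, $p$ stays bounded and $q\to0$. Also $p(L)=0$. Hence $q\equiv0$, and so $\dot M'(L)=0$. All the Cauchy data at $L$ vanish, and the solution is zero.

*Even solutions.* After a change of sign we may assume that $g(x_1+)\ge0$. Let $\lambda_s$ be the lowest eigenvalue of $h+sg$. System (A6.1) is the derivative at $s=0$ of the eigenvalue equation, with the derivative of the eigenvalue set to zero. Testing it with $y$ shows that this derivative is indeed zero. Since the eigenvalue is simple, we can normalize the modes $(y_s,M_s)$ so that their derivative at $s=0$ is $(\dot y,\dot M)$.

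By the definition of $g$,
$$3M_s^2/(h+sg)^4-\lambda_sy_s^2=c+O(s^2)\quad\text{in }L^1(\{|x|>x_1\}).$$
Formula (3.1) now gives $b_{h+sg}(y_s,y_s)\,d\lambda_s/ds=c\int g+O(s^2)$. Hence $\int g=0$ and $\lambda_s=1+O(s^3)$.

The derivative of $\lambda^1$ at $h$ in the direction $h-1$ is positive. So there is a $\sigma=O(s^3)$ such that
$$\tilde h=h+sg+\sigma(h-1)$$
has lowest eigenvalue $1$. The function $g$ is Lipschitz on $(x_1,L]$, and $g(x_1+)\ge0$. By (A3.8), $\tilde h\ge1$ for small $s>0$. Moreover, $\tilde h=1$ on $(-x_1,x_1)$, and $\tilde a\to a\in(0.98,x_1)$ as $s\to0$. Thus $\tilde h$ is flat and (A4.4) applies. It gives $J=O(s^3)$ and $(r-1)^2=O(s^3)$.

Since $h$ is Lipschitz and $r-1=o(s)$, we have $u/s\to g/h$ boundedly a.e. on $(a,L)$. Therefore $2J/(Ws^2)$ tends to the variance of $g/h$ with respect to $h\,dx/W$. This variance must be zero. As $g=0$ on $(a,x_1)$, we conclude that $g\equiv0$.

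It follows that $(\dot y,\dot M)=b\,(y,M)$ for a constant $b$. On $(x_1,L)$ we then have $0=g=bhc/(2R^2)$, so $b=0$. □

We return to the original units and to the notation of Section A5. The multiplier of $\hat h$ in (3.2) is unique and lies in $(0,1)$. Hence $c_i=t_i/(1-t_i)\to c\in(0,\infty)$, and (A5.4) gives $|\psi_i|\le C\varepsilon_i$ for large $i$.

The pair $Z=(y_{\hat h},M_{\hat h})$ solves a system $Z''=\mathcal F(Z)$, which is (A3.1) in the original units. Put $Z_i=(c/c_i)^{1/2}(y_i,M_i)$. Then $Z_i\to Z$ uniformly, and by (A5.5),
$$Z_i''=\mathcal F(Z_i)+e_i,\qquad\|e_i\|_1\le C(\|h_i-T_i\|_1+|\psi_i|)\le C\varepsilon_i^{1/2}.$$

We claim that $\|Z_i-Z\|_\infty\le C\varepsilon_i^{1/2}$. Otherwise $\|e_i\|_1=o(\|Z_i-Z\|_\infty)$ along a subsequence. The second derivative of $(Z_i-Z)/\|Z_i-Z\|_\infty$ is then the sum of a uniformly bounded term and a term tending to zero in $L^1$. A further subsequence of these functions converges in $C^1$ to a nonzero limit. By dominated convergence, the limit solves the linearized system, and it satisfies the clamped boundary conditions. This contradicts Fact A6.1.

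The claim gives $\|T_i-\hat h\|_\infty\le C\varepsilon_i^{1/2}$. Together with (A5.5), this yields
$$\|h_i-\hat h\|_2^2\le C\varepsilon_i. \tag{A6.2}$$
Now use $y_i$ in the Rayleigh quotient of $\hat h$. Since $h_i$ and $y_i''$ are uniformly bounded,
$$\bar\lambda\le\lambda_i+(\xi_i,\hat h-h_i)+C\|\hat h-h_i\|_2^2.$$
So $(\xi_i,\hat h-h_i)\ge-C\varepsilon_i$. A fixed positive multiple of $\hat h-h_i$ belongs to $F(h_i)$, so (A5.4) gives $(w_i,\hat h-h_i)\ge-C\varepsilon_i$. Since $t_i=w_i+(1-t_i)\xi_i$ and $t_i\ge\underline t$, these two bounds imply
$$f_i-f(\hat h)\le C\varepsilon_i.$$

Put $d_i=f_i+A(\psi_i)_+-f(\hat h)$. By (A5.3) and Theorem 4.1, $d_i$ eventually decreases to zero. For large $i$ we thus have
$$0\le d_i\le C\varepsilon_i,\qquad d_{i+1}\le d_i-\kappa d_i^2.$$
Hence $d_i=O(1/i)$. Applying this with $A$ and with $A+1$ gives $(\psi_i)_+=O(1/i)$ and $|f_i-f(\hat h)|=O(1/i)$. Finally, $\varepsilon_i^2\le Cd_i$ by (A5.3), so (A6.2) gives $\|h_i-\hat h\|_2=O(i^{-1/4})$. This proves Theorem 4.2. □
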